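# Sum-Rate-Optimal Operating Points of the Bosonic Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Squeezed light can raise the rate of one transmitter of a bosonic multiple access channel (MAC) above its coherent-state limit. We ask how much of this gain is available without giving up any sum rate. For two transmitters with individual mean photon-number constraints and no shared entanglement, we determine every achievable rate pair that attains the sum capacity. Codewords may be non-Gaussian and entangled across channel uses. If the combined light suffers any loss, with or without thermal noise, these pairs are exactly those that coherent states attain. If it suffers none, the set is strictly larger, and is attained by equal squeezing at both transmitters together with time sharing. In that case the dimmer transmitter, with $\bar n$ photons and coupling $\eta\ge 1/10$, can have rate $g(M)$ and no more, where $g$ is the thermal entropy and $M(M+1)=\eta\bar n(\bar n+1)$. Coherent states give only $M=\eta\bar n$.

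## I. Introduction

A multiple access channel that runs at its sum capacity can divide that capacity among its transmitters only in certain ways. The possible divisions form the *dominant face* of the capacity region. For the classical Gaussian MAC, this face ends where one transmitter obtains the rate it would have if the other were silent [1]. An optical transmitter can do better than stay silent, because it can reshape the quantum noise that enters through its port.

Yen and Shapiro [2] found the sum capacity of the MAC formed by one lossless beamsplitter. They showed by example that equal squeezing at both inputs enlarges the coherent-state region, and suggested a numerical search to enlarge it further. Shi and Zhuang [3] gave the sum capacity and outer bounds in the presence of loss and noise. Anderson and Bash [4] evaluated Gaussian inputs to the thermal-noise lossy MAC, and found numerically that squeezing can still help one transmitter while lowering the rate of the other. The outer bounds in these works let the receiver undo the beamsplitter, and in general they do not locate the ends of the dominant face. Recent capacity theorems for Gaussian channels [5], [6] apply only when the interfering transmitter sends a Gaussian state.

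The observation in [4] raises a question: when does nonclassical light merely move rate between the transmitters, and when must it waste some? We answer this by determining the dominant face of the two-transmitter channel over all input states. Without loss after the combiner, optimized equal squeezing with time sharing gives the entire face (Theorem 1). With any loss, every gain over a coherent-state individual rate costs sum rate, and we bound that cost explicitly (Theorem 2). We do not determine the rest of the capacity region.

The main difficulty is the lossless converse. Pure states that leave a beamsplitter unentangled are Gaussian with equal covariances [7], and this fact is stable for a fixed number of modes [8]. A code of length $n$, however, may create any amount $o(n)$ of entanglement. We therefore need a stability statement that is uniform in $n$.

Our proof adapts several known ideas. Conditioning on a weak Gaussian observation comes from stochastic localization [9], and a related process was used for stability of the Shannon–Stam inequality in [10]. The Hermite expansion follows Brown's approach to the central limit theorem, as used in [11]. Polyanskiy and Wu settled a corner point of the interference channel through continuity of entropy [12], and our mode-by-mode version of that step follows the quantum Marton argument of [13].

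Section II fixes the model and the tools. Section III determines the dominant face, and Section IV discusses the consequences. Two technical lemmas and one calculation are in the Appendix.

## II. Preliminaries

### A. Channel Model and Dominant Face

As in [4], Alice and Bob control modes $\hat a$ and $\hat b$, and Charlie receives

$$\hat c=\sqrt{\eta_1\eta_2}\,\hat a+\sqrt{(1-\eta_1)\eta_2}\,\hat b+\sqrt{1-\eta_2}\,\hat e,\tag{1}$$

where $\hat e$ is thermal with mean photon number $\bar n_T\ge0$. Throughout, $0<\eta_1<1$ and $0<\eta_2\le1$. We call the channel *lossless* if $\eta_2=1$, which is the model of [2].

A code of length $n$ assigns an arbitrary $n$-mode state to each message of each transmitter. The two messages are uniform and independent, and no entanglement is shared. The photon numbers per mode, averaged over the messages, are at most $\bar n_A>0$ and $\bar n_B>0$. The capacity region $\mathcal C$ is the closure of the set of rate pairs achievable with vanishing average error. It is convex by time sharing.

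Logarithms are natural, and $g(x)=(1+x)\log(1+x)-x\log x$. Put

$$N=\eta_1\bar n_A+(1-\eta_1)\bar n_B,\qquad \nu=2N+1,\qquad N_0=(1-\eta_2)\bar n_T .$$

The sum capacity is $C_\Sigma=g(\eta_2N+N_0)-g(N_0)$ [2], [3], and the dominant face is

$$\mathcal F=\{(R_A,R_B)\in\mathcal C:\ R_A+R_B=C_\Sigma\}.$$

Coherent states achieve the pentagon bounded by $R_A+R_B\le C_\Sigma$ and

$$R_A\le g(\eta_1\eta_2\bar n_A+N_0)-g(N_0),\qquad R_B\le g((1-\eta_1)\eta_2\bar n_B+N_0)-g(N_0).\tag{2}$$

For the converses, consider codes whose rates tend to $(R_A,R_B)\in\mathcal C$ with vanishing error. We may assume that both average input states have zero mean, since removing a common displacement saves photons and only displaces the output. Decompose each codeword into pure states. This gives ensembles $\hat\phi_X$ and $\hat\psi_Y$ with independent labels $X$ and $Y$. Writing $C$ for Charlie's $n$ modes, Fano's inequality and data processing give

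$$nR_A\le S(C|Y)-S(C|XY)+o(n),\tag{3}$$

$$n(R_A+R_B)\le S(C)-S(C|XY)+o(n).\tag{4}$$

The photon-number constraints give $S(C)\le ng(\eta_2N+N_0)$.

### B. Gaussian States and Entropy Bounds

We scale covariance matrices so that the vacuum has covariance $I$; they are four times those of [4]. Let $\hat\tau(V)$ be the zero-mean Gaussian state with covariance $V$, and let $S_{\rm G}(V)$ be its entropy. Then $S_{\rm G}(V)=\sum_j h(d_j)$, where $d_j\geq1$ are the symplectic eigenvalues and $h(d)=g((d-1)/2)$. The channel $\mathcal N_t$ adds classical Gaussian noise, mapping $V$ to $V+tI$. The trace and Hilbert–Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$.

We use standard Gaussian formalism [14] and the following results.

* **Maximum entropy** [15]. A random zero-mean state $\hat\rho$ with average covariance $V$ satisfies $\mathbb E S(\hat\rho)\le S_{\rm G}(V)$. If $\hat\tau(V)$ is faithful, the difference equals $\mathbb E D(\hat\rho\|\hat\tau(V))$. The function $S_{\rm G}$ is increasing, and subadditivity gives
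$$S_{\rm G}(V)\le\sum_{i=1}^n h\big(\sqrt{V_{2i-1,2i-1}V_{2i,2i}}\big).\tag{5}$$
* **Minimum output entropy** [16]. For $n$ copies of the quantum-limited amplifier of gain $1+N_0$, every input has output entropy at least $ng(N_0)$.
* **Continuity** [17]. For each $L$ there is a bounded function $\omega_L$, tending to zero at zero, with the following property. If the single mode $Q$ has mean photon number at most $L$ in both $\hat\rho_{QR}$ and $\hat\sigma_{QR}$, then
$$|S(Q|R)_{\hat\rho}-S(Q|R)_{\hat\sigma}|\le\omega_L(\|\hat\rho-\hat\sigma\|_1),\tag{6}$$
whatever the system $R$.
* **I-MMSE identity** [18]. If $Z$ has finite second moments and $W$ is independent and standard normal, then $\frac{d}{ds}I(Z;\sqrt sZ+W)$ is half the minimum mean-square error (MMSE) of estimating $Z$ from $\sqrt sZ+W$.

### C. Heterodyne Taps

Let $Z_A\in\mathbb R^{2n}$ be the outcome of heterodyning $\hat\phi_X$, scaled so that the vacuum gives a standard normal vector. A state with covariance $V$ gives an outcome with covariance $(V+I)/2$. For $s>0$ and an independent standard normal $W_A$, define

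$$U^A_s=\sqrt s\,Z_A+W_A,\qquad \mu_A=\mathbb E[Z_A|X,U^A_s],\qquad M_A(s)=\mathbb E\,(Z_A-\mu_A)(Z_A-\mu_A)^\top.\tag{7}$$

The estimator $U^A_s/\sqrt s$ shows that $M_A(s)\le I/s$.

An *$s$-tap* reflects a fraction $\theta=s/(1+s)$ of each mode, with vacuum at the unused port, and heterodynes the reflected light. Heterodyning both outputs of a beamsplitter is equivalent to heterodyning both inputs and rotating the outcomes. The tap outcome is therefore $\sqrt{1-\theta}\,U_s^A$, and heterodyning the transmitted light would give $\sqrt{1+s}\,Z_A-\sqrt\theta\,U_s^A$.

Let $\hat\phi'$ be the transmitted state, conditioned on $(X,U^A_s)$ and displaced to zero mean. It is pure, and its heterodyne outcome is $\sqrt{1+s}\,(Z_A-\mu_A)$. Its average covariance is thus

$$V_A(s)=2(1+s)M_A(s)-I\le(1+2/s)I.\tag{8}$$

We define $\hat\psi'$, $M_B$ and $V_B$ for Bob in the same way.

## III. Dominant Face of the Bosonic Multiple Access Channel

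### A. Equal-Squeezing Inner Bound

Define $\tilde g$ by $\tilde g(M(M+1))=g(M)$ for $M\ge0$, so that $h(d)=\tilde g((d^2-1)/4)$. With $N$ held fixed and $x_+=\max\{x,0\}$, let

$$f_\eta(k)=\tilde g\Big(\min\big\{N(N+1),\ \eta k(k+1)-\eta(k-N)_+^2\big\}\Big),\qquad k\ge0.\tag{9}$$

This function increases strictly until it reaches $g(N)$ at

$$k^*=\frac{N(N+1)/\eta+N^2}{2N+1}\in(N,N/\eta),$$

and is constant afterwards. Let $\bar f_\eta$ be its least concave majorant, which is nondecreasing. Appendix C shows that $\bar f_\eta=f_\eta$ when $\eta\ge1/10$.

**Lemma 1.** If $\eta_2=1$, then $\mathcal F$ contains the point with $R_A=\bar f_{\eta_1}(\bar n_A)$.

*Proof:* Write $\eta=\eta_1$. Let both transmitters apply Gaussian displacements to the squeezed vacuum with covariance $\Gamma=\operatorname{diag}(1/z,z)$. Charlie's conditional states are then pure. If the average input covariances are $\Sigma_A,\Sigma_B\ge\Gamma$, the MAC coding theorem [19], [2, Sec. III] achieves the corner

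$$R_A=S_{\rm G}(\eta\Sigma_A+(1-\eta)\Gamma),\qquad R_A+R_B=S_{\rm G}(\eta\Sigma_A+(1-\eta)\Sigma_B).$$

For $k\le k^*$, put $m=2k+1$, $z=\min\{m,\nu\}$ and $\Sigma_A=\operatorname{diag}(2m-z,z)\ge\Gamma$. Alice then uses $k$ photons, and $\eta\Sigma_A+(1-\eta)\Gamma=\operatorname{diag}(u,z)$ with

$$uz-1=\eta\,[m^2-1-(m-z)^2]=4\eta\,[k(k+1)-(k-N)_+^2].$$

Hence $R_A=f_\eta(k)$. Moreover $u\le\nu$. Indeed, if $m\le\nu$ then $u\le m$, and otherwise $z=\nu$ and $uz\le\nu^2$ because $k\le k^*$.

Bob can therefore choose $\Sigma_B\ge\Gamma$ with $\eta\Sigma_A+(1-\eta)\Sigma_B=\nu I$. This gives sum rate $g(N)$ and costs him $(N-\eta k)/(1-\eta)$ photons. If $\bar n_A\le k^*$, time sharing between two values of $k\in[0,k^*]$ with mean $\bar n_A$ attains $\bar f_\eta(\bar n_A)$ and meets both constraints.

The condition $\bar n_A\ge k^*$ is equivalent to $\bar n_B\le N^2/(2N+1)$. In this case Bob spends all his photons on squeezing, which gives $1\le z\le\nu$. Alice chooses $\Sigma_A\geq\Gamma$ with $\eta\Sigma_A+(1-\eta)\Gamma=\nu I$ and obtains $R_A=g(N)$. ∎

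### B. Inputs That Create Little Entanglement

Fix $a,b>0$ with $a^2+b^2=1$, and put $q=\max\{a^2,b^2\}$. Consider the beamsplitter with outputs $a\hat a+b\hat b$ and $b\hat a-a\hat b$, acting on each of $n$ pairs of modes. We write $\hat\alpha\boxplus\hat\beta$ for the state of its first output on input $\hat\alpha\otimes\hat\beta$.

The first lemma is classical. If the two outputs are nearly independent, then after a weak observation the two inputs have nearly equal covariances and look Gaussian through noise.

**Lemma 2.** Let $(X,Z_A)$ and $(Y,Z_B)$ be independent, where $Z_A,Z_B\in\mathbb R^{2n}$ have finite second moments. Define $M_A,M_B$ by (7), and let

$$\iota=I(aZ_A+bZ_B;\,bZ_A-aZ_B\,|\,XY).$$

Then

$$\int_0^\infty s\,\|M_A(s)-M_B(s)\|_2^2\,ds\le\frac{2\iota}{(ab)^2}.\tag{10}$$

For $s>0$, let $P_A$ be the conditional law of $\sqrt{1+s}\,(Z_A-\mu_A)+W'$ given $(X,U_s^A)$, where $W'$ is an independent standard normal vector. Let $Q_A$ be the zero-mean normal law with covariance $I+(1+s)M_A(s)$. Then

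$$\mathbb E\,D(P_A\|Q_A)\le\frac{7(2+1/s)}{(ab)^4(1-q)}\,\iota,\tag{11}$$

and the same bound holds for $B$.

The second lemma lets us replace a nearly Gaussian input by a Gaussian one.

**Lemma 3.** For each $n$, let $\hat\alpha,\hat\beta$ be random $n$-mode states with expected total photon number $O(n)$. Let $\hat\tau(V)$ be faithful, with $V\le KI$ and $K$ independent of $n$. If $\mathbb E D(\hat\beta\|\hat\tau(V))=o(n)$, then

$$\mathbb E\,\big|S(\hat\alpha\boxplus\hat\beta)-S(\hat\alpha\boxplus\hat\tau(V))\big|=o(n).$$

The same holds with the inputs exchanged, and at the other output.

These lemmas are proved in Appendices A and B. Together they give the statement that we need.

**Lemma 4.** For each $n$, let $\hat\phi_X,\hat\psi_Y$ be independent ensembles of pure $n$-mode states with finite average photon number. Suppose that $\mathbb E S(\hat\phi_X\boxplus\hat\psi_Y)=o(n)$. Then there are $s_n\to0$ and covariance matrices $\Gamma_n$ of pure Gaussian states such that

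$$\|V_A(s_n)-\Gamma_n\|_1+\|V_B(s_n)-\Gamma_n\|_1=o(n).\tag{12}$$

*Proof:* It suffices to prove (12) with $s_n\in[\bar s,2\bar s]$ for each fixed $\bar s>0$, since we can then let $\bar s$ decrease slowly with $n$. Put $K=1+2/\bar s$, so that $V_A,V_B\le KI$ by (8).

*Step 1: equal covariances.* The two outputs are jointly pure, so their mutual information is twice the entropy of either. By data processing, the heterodyne outcomes have $\iota=o(n)$. By (10), some $s\in[\bar s,2\bar s]$ has $\|M_A(s)-M_B(s)\|_2^2=o(n)$. For this $s$,

$$\|V_A-V_B\|_1\le\sqrt{2n}\,\|V_A-V_B\|_2=o(n).\tag{13}$$

Tapping both inputs is equivalent to tapping both outputs and rotating the outcomes. Local measurements do not increase the average entanglement of a pure state, and displacements of the inputs act locally on the outputs. Hence

$$\mathbb E S(\hat\phi'\boxplus\hat\psi')=o(n).\tag{14}$$

*Step 2: Gaussianity under strong noise.* For $t>0$ define

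$$\begin{aligned}\Delta(t)&=\mathbb E D\big(\mathcal N_t(\hat\phi')\,\|\,\hat\tau(V_A+tI)\big)+\mathbb E D\big(\mathcal N_t(\hat\psi')\,\|\,\hat\tau(V_B+tI)\big)\\&=S_{\rm G}(V_A+tI)+S_{\rm G}(V_B+tI)-\mathbb E S(\mathcal N_t(\hat\phi'))-\mathbb E S(\mathcal N_t(\hat\psi')).\end{aligned}$$

Both relative entropies are nonincreasing in $t$. Consider the map that takes a vector $\zeta$ to the coherent state with mean $\sqrt2\,\zeta$. It sends $P_A$ to $\mathcal N_4(\hat\phi')$ and $Q_A$ to $\hat\tau(V_A+4I)$, and likewise for Bob. Thus (11) and data processing give $\Delta(4)=o(n)$.

*Step 3: lowering the noise.* We claim that $\Delta(t/q)=o(n)$ implies $\Delta(t)=o(n)$. The noise seen at one output can be attributed entirely to either input, where it is stronger. Write $\simeq$ when expected entropies differ by $o(n)$. Since $t/a^2$ and $t/b^2$ are at least $t/q$, two applications of Lemma 3 give

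$$\begin{aligned}\mathcal N_t(\hat\phi')\boxplus\mathcal N_t(\hat\psi')&=\hat\phi'\boxplus\mathcal N_{t/b^2}(\hat\psi')\\&\simeq\hat\phi'\boxplus\hat\tau(V_B+tI/b^2)=\mathcal N_{t/a^2}(\hat\phi')\boxplus\hat\tau(V_B)\\&\simeq\hat\tau(V_A+tI/a^2)\boxplus\hat\tau(V_B)=\hat\tau(V_A+tI)\boxplus\hat\tau(V_B+tI).\end{aligned}$$

The same holds at the other output. By subadditivity for the Gaussian inputs in the last line, the two expected output entropies sum to at least $S_{\rm G}(V_A+tI)+S_{\rm G}(V_B+tI)-o(n)$.

This sum also equals $\mathbb E S(\mathcal N_t(\hat\phi'))+\mathbb E S(\mathcal N_t(\hat\psi'))$ plus the expected mutual information between the outputs. The latter is $o(n)$ by (14) and data processing, because $\mathcal N_t\otimes\mathcal N_t$ commutes with the beamsplitter. This proves the claim. Finitely many iterations give $\Delta(t)=o(n)$ for every fixed $t>0$.

*Step 4: purity.* The channel $\mathcal N_t$ is a pure loss followed by a quantum-limited amplifier of gain $1+t/2$. On input $\hat\psi'$, its $2n$ environment modes receive on average at most $tK$ photons per mode. Since $\hat\psi'$ is pure, $\mathbb E S(\mathcal N_t(\hat\psi'))\le2ng(tK)$. Therefore

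$$S_{\rm G}(V_B)\le S_{\rm G}(V_B+tI)\le2ng(tK)+\Delta(t).$$

As $t$ is arbitrary, $S_{\rm G}(V_B)=o(n)$.

Write $V_B=T\big(\bigoplus_jd_jI_2\big)T^\top$ with $T$ symplectic, and put $\Gamma_n=TT^\top$. Then $\Gamma_n\le V_B\le KI$ and $1\le d_j\le K$. Since $h$ is concave and $h(1)=0$,

$$\|V_B-\Gamma_n\|_1\le2K\sum_j(d_j-1)\le\frac{2K(K-1)}{h(K)}S_{\rm G}(V_B)=o(n).$$

With (13), this proves (12). ∎

### C. The Lossless Channel

**Theorem 1.** If $\eta_2=1$, then $\mathcal F$ is the segment

$$R_A+R_B=g(N),\qquad R_A\le\bar f_{\eta_1}(\bar n_A),\qquad R_B\le\bar f_{1-\eta_1}(\bar n_B).$$

It extends strictly beyond the coherent-state segment at both ends. If $\bar n_A\le\bar n_B$ and $\eta_1\ge1/10$, Alice's largest rate on $\mathcal F$ is $g(M)$, where $M(M+1)=\eta_1\bar n_A(\bar n_A+1)$.

*Proof:* Write $\eta=\eta_1$. Lemma 1, its counterpart for Bob, and convexity give achievability. The last two assertions follow from (9) and Appendix C. By symmetry, it remains to show that $R_A\le\bar f_\eta(\bar n_A)$ on $\mathcal F$.

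For a point of $\mathcal F$, (4) gives

$$S(C|XY)=o(n),\qquad S(C)=ng(N)-o(n).\tag{15}$$

Lemma 4 with $a^2=\eta$ provides $s=s_n\to0$ and $\Gamma=\Gamma_n$.

*Step 1: a covariance bound.* Let $\Sigma_A,\Sigma_B$ be the covariances of the average input states. After the taps they become $\Sigma_A'=(1-\theta)\Sigma_A+\theta I$ and similarly $\Sigma_B'$, each within $o(n)$ of the original in trace norm. The law of total covariance gives $\Sigma_A'\ge V_A$ and $\Sigma_B'\ge V_B$.

Let $C'$ be Charlie's system when both inputs are tapped. It is also obtained by splitting a fraction $\theta$ off $C$, so $S(C|Y)\le S(C'|Y)+ng(\theta N)$. In addition, $I(U_s^B;C'|Y)$ is at most twice the entropy of Bob's reflected light, hence at most $2ng(\theta\bar n_B)$. Since $\theta\to0$, (3) and maximum entropy yield

$$nR_A\le S(C'|YU_s^B)+o(n)\le S_{\rm G}\big(\eta\Sigma_A'+(1-\eta)V_B\big)+o(n).\tag{16}$$

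*Step 2: reduction to one mode.* An orthogonal symplectic change of basis brings the pure covariance $\Gamma$ to the form $\bigoplus_i\operatorname{diag}(1/z_i,z_i)$. It preserves traces, trace norms, matrix order and $S_{\rm G}$.

Choose a mode $i$ uniformly at random. For $j=1,2$, let $\gamma_j$, $x_j$, $u_j$ and $w_j$ be its diagonal entries in, respectively,

$$\Gamma,\qquad\Sigma_A',\qquad\eta\Sigma_A'+(1-\eta)V_B,\qquad\eta\Sigma_A+(1-\eta)\Sigma_B .$$

These nonnegative random variables have bounded means, so they converge jointly in law along a subsequence. By (12), the limits satisfy, almost surely,

$$\gamma_1\gamma_2=1,\qquad x_j\ge\gamma_j,\qquad u_j=\eta x_j+(1-\eta)\gamma_j\le w_j.\tag{17}$$

Put $m=(x_1+x_2)/2=2k+1$, so that $k\ge0$. Fatou's lemma gives $\mathbb Ek\le\bar n_A$ and $\mathbb E(w_1+w_2)\le2\nu$. Since $h$ grows logarithmically, the terms in (5) are uniformly integrable. Thus (15) and (16) give

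$$h(\nu)\le\mathbb E\,h(\sqrt{w_1w_2}),\qquad R_A\le\mathbb E\,h(\sqrt{u_1u_2}).$$

As $h$ is strictly increasing and strictly concave, the first inequality forces $w_1=w_2=\nu$ almost surely.

*Step 3: optimization.* Let $p=\max\{u_1,u_2\}\le\nu$. By (17), $p\ge\max\{\gamma_1,\gamma_2\}\ge1$, so $\gamma_1+\gamma_2\le p+1/p$. Hence

$$u_1u_2=p(u_1+u_2-p)\le p\big[2\eta m+(1-\eta)(p+1/p)-p\big]=1+\eta\big[m^2-1-(m-p)^2\big].$$

Now $(m-p)^2\ge(m-\nu)_+^2=4(k-N)_+^2$, and also $u_1u_2\le\nu^2=1+4N(N+1)$. Together these say that $h(\sqrt{u_1u_2})\le f_\eta(k)$. Jensen's inequality gives

$$R_A\le\mathbb Ef_\eta(k)\le\bar f_\eta(\mathbb Ek)\le\bar f_\eta(\bar n_A).\qquad∎$$

The table compares the largest individual rates at full sum rate for the example of [2], where $\eta_1=1/2$, $\bar n_A=10$, $\bar n_B=8$ and $C_\Sigma=g(9)$.

| | Alice | Bob |
|---|---|---|
| Coherent states | $g(5)$ | $g(4)$ |
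| Squeezed states of [2, eq. (66)] | $g(5.77)$ | $g(4.77)$ |
| Optimum (Theorem 1) | $g(6.90)$ | $g(5.52)$ |
| Outer bound of [2] | $g(9)$ | $g(8)$ |

### D. The Thermal-Noise Lossy Channel

Loss mixes in a third input, the vacuum, which cannot follow the transmitters' squeezing. The next theorem shows that no other choice of states avoids the resulting penalty.

**Theorem 2.** Let $\eta_2<1$ and $\bar n_T\ge0$, and put

$$\lambda=\frac{\eta_2}{1+N_0},\qquad c_0=(1+N_0)\sqrt{\frac{2}{\lambda(1-\lambda)^3}} .$$

Every $(R_A,R_B)\in\mathcal C$, with $\epsilon=C_\Sigma-R_A-R_B$, satisfies

$$R_A\le g\big(\eta_1\eta_2\bar n_A+N_0+c_0\sqrt\epsilon\big)-g(N_0),\tag{18}$$

as well as the corresponding bound for Bob. In particular, $\mathcal F$ is exactly the coherent-state segment given by $R_A+R_B=C_\Sigma$ and (2).

*Proof:* After the combiner, the channel is a pure loss of transmissivity $\lambda$ followed by a quantum-limited amplifier of gain $1+N_0$. Let $Z_E$ be the outcome of heterodyning the light removed by this pure loss. Given $(X,Y,Z_E)$, Charlie's state is still an amplifier output. Minimum output entropy and (4) therefore give

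$$I(Z_E;C|XY)\le S(C|XY)-ng(N_0)\le n\epsilon+o(n).\tag{19}$$

Let $Z_F=\sqrt{\eta_1}Z_A+\sqrt{1-\eta_1}Z_B$ be the heterodyne outcome of the combined light, and define $M_F$ by (7) with label $(X,Y)$. Apply Lemma 2 with $a^2=\lambda$ to $Z_F$ and to the vacuum, whose error matrix is $I/(1+s)$. A quantum-limited amplifier only rescales heterodyne outcomes, so (19) implies $\iota\le n\epsilon+o(n)$. By (10), some $s\in(0,(1-\lambda)/\lambda]$ satisfies

$$\Big\|M_F(s)-\frac I{1+s}\Big\|_2^2\le\frac{4\lambda\iota}{(1-\lambda)^3}.$$

By (8), the average photon number per mode of $\hat\psi'$ is

$$m_B=\frac{1+s}{2n}\operatorname{Tr}\Big[M_B(s)-\frac I{1+s}\Big]\ge0,$$

and likewise $m_A\geq0$ for $\hat\phi'$. Observing $U_s^A$ and $U_s^B$ separately can only improve the estimate of $Z_F$, so $M_F\ge\eta_1M_A+(1-\eta_1)M_B$. Using $1+s\le1/\lambda$ and the Cauchy–Schwarz inequality, we obtain

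$$(1-\eta_1)m_B\le\frac{1+s}{2n}\operatorname{Tr}\Big[M_F(s)-\frac I{1+s}\Big]\le\sqrt{\frac{2\iota}{n\lambda(1-\lambda)^3}}.\tag{20}$$

Since $\lambda(1+s)\le1$, the actual channel can be realized by $s$-taps on both inputs, then the combiner, a pure loss of transmissivity $\lambda(1+s)$, and the amplifier. The last two have total gain at most $1+N_0$. Condition Charlie's state on $(Y,U_s^B)$ and remove its mean. Its average photon number per mode is then at most

$$N_1=\eta_1\eta_2\bar n_A+N_0+(1+N_0)(1-\eta_1)m_B .$$

Because $(Y,U_s^B)$ is independent of $X$,

$$I(X;C|Y)\le I(X;C|YU_s^B)\le ng(N_1)-ng(N_0).$$

Combining this with (3) and (20), and letting $n\to\infty$, proves (18). At $\epsilon=0$, it and its counterpart for Bob reduce to (2), which coherent states achieve. ∎

**Corollary 1.** The pair $(C_\Sigma,0)$ lies in $\mathcal C$ if and only if $\eta_2=1$ and

$$\eta_1(\bar n_A-\bar n_B)\ge\sqrt{\bar n_B(\bar n_B+1)}.\tag{21}$$

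*Proof:* Theorem 2 excludes $\eta_2<1$, since $\bar n_B>0$. For $\eta_2=1$, we have $\bar f_{\eta_1}(\bar n_A)=g(N)$ exactly when $\bar n_A\ge k^*$. This is equivalent to $\bar n_B\le N^2/(2N+1)$, and solving for $N$ gives (21). ∎

The sufficiency of (21) already follows from [2, eq. (79)]. The corollary adds that no other state of Bob lowers this threshold.

## IV. Discussion and Conclusion

On the lossless channel, equal squeezing moves rate between the transmitters at no cost in sum rate, and non-Gaussian codes cannot move more. The output remains pure, so the photons that Bob spends on squeezing enlarge the phase space available to Alice without adding entropy. For $\bar n_A\le\bar n_B$ and $\eta_1\ge1/10$, her gain over coherent states tends to $\frac12\log(1/\eta_1)$ as $\bar n_A\to\infty$. This is half a bit for a balanced beamsplitter.

With any loss, every such gain reduces the sum rate, including the gain observed in [4]. The dominant face is therefore discontinuous at $\eta_2=1$. The rates of each fixed Gaussian encoding are continuous in $\eta_2$, so at small loss the gain survives at a small but strictly positive price.

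Corollary 1 also bears on the global photon-number constraint of [4, Sec. III-C], where it is argued that Alice's rate is maximized by giving her all the photons. That conclusion does not hold in general. For $\eta_1=1/4$, $\eta_2=1$ and a total of $10/3$ photons, that allocation gives $g(5/6)$. The split $\bar n_A=3$, $\bar n_B=1/3$ satisfies (21) and gives $g(1)$. By continuity, the advantage persists at small loss for any fixed $\bar n_T$.

Our lossless converse is qualitative near the face, and an explicit counterpart of (18) would be useful. We have not addressed whether the square root in (18) is optimal, or the case of more than two transmitters.

## Appendix

### A. Proof of Lemma 2

For random vectors, $\|\cdot\|$ denotes the root-mean-square norm. Define $Z_C=aZ_A+bZ_B$ and $Z_D=bZ_A-aZ_B$, and form $U_s^C,U_s^D,W_C,W_D$ by the same rotation. Put

$$\xi=a\mu_A+b\mu_B,\qquad\mu_C=\mathbb E[Z_C|X,Y,U_s^C],\qquad\delta(s)=\|\xi-\mu_C\|^2 .$$

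*1) Integrated bound.* Since $\xi=\mathbb E[Z_C|X,Y,U^C_s,U^D_s]$, the quantity $\delta(s)$ is the reduction in the MMSE of $Z_C$ gained by also observing $U_s^D$. Conditionally on $(X,Y)$,

$$I(U^C_s;U^D_s)=I(Z_C;U^C_s)+I(Z_D;U^D_s)-I(Z_CZ_D;U^C_sU^D_s).$$

By the I-MMSE identity, the derivative in $s$ is half the sum of $\delta(s)$ and the corresponding reduction for $Z_D$. By data processing, $I(U^C_s;U^D_s|XY)\le\iota$. Thus

$$\int_0^\infty\delta(s)\,ds\le2\iota.\tag{22}$$

*2) Hermite expansion.* For fixed $(X,Z_A)$, expand $\mu_A$ in Hermite polynomials of $W_A$:

$$\mu_A=F_A+\sqrt s\,L_AW_A+r_A .$$

The vector $F_A$ and the matrix $L_A$ depend on $(X,Z_A)$, and $r_A$ collects the degrees two and higher. The error $\mu_A-Z_A$ is orthogonal to $U_s^A$, and $Z_A$ is independent of $W_A$. Hence $\mathbb E\,\mu_AW_A^\top=\sqrt s\,M_A$, that is, $\mathbb EL_A=M_A$. Expand $\mu_B$ likewise.

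Let $\Pi$ be conditional expectation given $(X,Y,Z_A,Z_B,W_C)$. It fixes $\mu_C$, so $\delta\ge\|\xi-\Pi\xi\|^2$. It maps a degree-$j$ Hermite polynomial of $W_A$ to $a^j$ times the same polynomial of $W_C$, and similarly for $W_B$ with $b^j$. Different degrees therefore remain orthogonal.

The degree-one part of $\xi-\Pi\xi$ is $\sqrt s\,ab(L_A-L_B)W_D$. For the higher degrees,

$$\|\Pi(ar_A+br_B)\|^2\le(a^3\|r_A\|+b^3\|r_B\|)^2\le(a^4+b^4)(a^2\|r_A\|^2+b^2\|r_B\|^2).$$

Since $r_A$ and $r_B$ are orthogonal and $1-a^4-b^4=2a^2b^2$, it follows that

$$\delta\ge(ab)^2\big[s\,\mathbb E\|L_A-L_B\|_2^2+2a^2\|r_A\|^2+2b^2\|r_B\|^2\big].\tag{23}$$

Jensen's inequality and (22) now prove (10).

*3) Comparing two signal-to-noise ratios.* Let $M=M_A(s)$. For $J\in\{A,B\}$ write

$$\mu_J=v_J+\sqrt s\,MU_s^J+e_J,\qquad v_J=F_J-sMZ_J,\qquad e_J=\sqrt s\,(L_J-M)W_J+r_J .$$

By independence, $\mathbb E\|L_A-L_B\|_2^2=\mathbb E\|L_A-M\|_2^2+\mathbb E\|L_B-M\|_2^2$. Thus (23) gives

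$$\|ae_A+be_B\|^2=a^2\|e_A\|^2+b^2\|e_B\|^2\le\delta/(ab)^2 .$$

Now consider the identity

$$\mu_C-\sqrt s\,MU_s^C-bv_B=av_A+(ae_A+be_B)-(\xi-\mu_C).$$

Its left side is a function of $(X,Y,Z_B)$ and $a\sqrt s\,Z_A+W_C$. The pair $(Y,Z_B)$ is independent of $(X,Z_A,W_C)$, so it does not help to estimate $v_A$, which is a function of $(X,Z_A)$. Consequently $v_A$ can be estimated from $X$ and an observation of $Z_A$ at the lower signal-to-noise ratio $a^2s$, with error at most $(1+1/(ab))\sqrt\delta/a$. The same error is attainable at any $s'\in[qs,s)$.

Realize the observation at $s$ as

$$\sqrt s\,U_s^A=\sqrt{s'}\,U_{s'}^A+\sqrt{s-s'}\,\tilde U,\qquad\tilde U=\sqrt{s-s'}\,Z_A+\tilde W,$$

with independent noises. Then $\mu_A=\mathbb E[Z_A|X,U_{s'}^A,\tilde U]$. In the decomposition of $\mu_A$, substitute the estimate of $v_A$ and drop $e_A$. As $ab\le1/2$, this gives an estimator $\check Z$ with

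$$\|\check Z-\mu_A\|^2\le\frac{25\,\delta}{4a^4b^2}\le\kappa\delta,\qquad\kappa=\frac7{(ab)^4}.$$

By orthogonality, $\|\check Z-Z_A\|^2\le\operatorname{Tr}M_A(s)+\kappa\delta$.

The estimator $\check Z$ is a function of $(X,U_{s'}^A)$ plus $H\tilde U$, for a deterministic matrix $H$. Put $t=s-s'$ and $\Phi_t(M)=M(I+tM)^{-1}$. For a given $H$, the best estimator of this form has error covariance

$$(I-\sqrt tH)M_A(s')(I-\sqrt tH)^\top+HH^\top,$$

and the minimum over $H$ is $\Phi_t(M_A(s'))$. This matrix is at least $M_A(s)$, and its trace is at most $\|\check Z-Z_A\|^2$. We conclude that

$$\|\Phi_{s-s'}(M_A(s'))-M_A(s)\|_1\le\kappa\,\delta(s),\qquad qs\le s'\le s.\tag{24}$$

*4) Iteration.* The maps $\Phi_t$ form a semigroup. They contract the trace norm on positive semidefinite matrices, because

$$\Phi_t(M)-\Phi_t(M')=(I+tM)^{-1}(M-M')(I+tM')^{-1}.$$

For $r>s$, apply (24) along $r,qr,q^2r,\dots$, ending at $s$. This gives

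$$\|\Phi_{r-s}(M_A(s))-M_A(r)\|_1\le\kappa\sum_{j\ge0:\ q^jr>s}\delta(q^jr).$$

The average of $P_A$ has the same first and second moments as $Q_A$. The I-MMSE identity therefore gives

$$\begin{aligned}\mathbb ED(P_A\|Q_A)&=\tfrac12\log\det\big(I+(1+s)M_A(s)\big)-I\big(Z_A;\sqrt{1+s}\,Z_A+W'\,\big|\,X,U_s^A\big)\\&=\tfrac12\int_s^{1+2s}\operatorname{Tr}\big[\Phi_{r-s}(M_A(s))-M_A(r)\big]\,dr .\end{aligned}$$

By (22), this is at most $\kappa\iota\sum_jq^{-j}$, summed over those $j\ge0$ with $q^{-j}<2+1/s$. The sum is at most $(2+1/s)/(1-q)$, which proves (11). Exchanging the roles of $A$ and $B$ proves the other bound. ∎

### B. Proof of Lemma 3

Write $V=T\big(\bigoplus_jd_jI_2\big)T^\top$ with $T$ symplectic, so that the operator norms of $T$ and $T^{-1}$ are at most $\sqrt K$. Apply the Gaussian unitary of $T^{-1}$ to both inputs. This commutes with the beamsplitter, preserves the entropies and relative entropies, and keeps the expected photon numbers $O(n)$. We may thus assume that $\hat\tau(V)=\hat\tau_1\otimes\dots\otimes\hat\tau_n$.

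Let $\hat\beta^{(i)}$ be the marginal of $\hat\beta$ on the first $i$ modes, tensored with $\hat\tau_{i+1}\otimes\dots\otimes\hat\tau_n$. Put $\varepsilon_i=\|\hat\beta^{(i)}-\hat\beta^{(i-1)}\|_1$. Pinsker's inequality and telescoping give

$$\tfrac12\sum_i\varepsilon_i^2\le\sum_iD(\hat\beta^{(i)}\|\hat\beta^{(i-1)})=D(\hat\beta\|\hat\tau(V)).\tag{25}$$

The outputs $\hat\alpha\boxplus\hat\beta^{(i)}$ and $\hat\alpha\boxplus\hat\beta^{(i-1)}$ are within $\varepsilon_i$ in trace norm, and they agree once mode $i$ is traced out. Their entropy difference is therefore a difference of conditional entropies of mode $i$ given the others.

Let $E_i$ be the sum of the mean photon numbers of mode $i$ in $\hat\alpha$, $\hat\beta$ and $\hat\tau(V)$. It bounds the photon number of mode $i$ in both outputs. If $E_i\le L$, the entropy difference is at most $\omega_L(\varepsilon_i)$ by (6). Otherwise it is at most $2g(E_i)\le2E_ig(L)/L$. Summing over $i$,

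$$\frac1n\mathbb E\big|S(\hat\alpha\boxplus\hat\beta)-S(\hat\alpha\boxplus\hat\tau(V))\big|\le\frac1n\sum_i\mathbb E\,\omega_L(\varepsilon_i)+\frac{2g(L)}{L}\cdot\frac1n\sum_i\mathbb EE_i .$$

For fixed $L$, the first term tends to zero by (25). The second tends to zero as $L\to\infty$, uniformly in $n$. The argument does not depend on which input is replaced or which output is kept. ∎

### C. Properties of the Function in (9)

*Concavity for $\eta\ge1/10$.* For $0<k<N$, write $y=\eta k(k+1)=M(M+1)$, $d=2M+1$ and $\ell=\log(1+1/M)$. Then $\tilde g'(y)=\ell/d$, which decreases in $y$, and

$$\frac{f_\eta''(k)}\eta=-\frac{4y+\eta}{yd^2}+\frac{2(1-\eta)\ell}{d^3}.$$

Since $d\ge M+1$, this is nonpositive whenever $2M\ell\le4y+\eta$. That inequality holds because

$$2M\ell\le2M^2+2M\log(1/M)\le2M^2+4M+2e^{-3},\qquad 2e^{-3}<1/10 .$$

On $[N,k^*]$, the function $f_\eta$ is the concave function $\tilde g$ of an affine function of $k$. Its derivative is continuous at $N$ and drops to zero at $k^*$. Hence $f_\eta$ is concave.

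*Strict gain for every $\eta$.* Let $k>0$ and $\eta k<N$, as holds for $\eta=\eta_1$ and $k=\bar n_A$. Then $N(N+1)>\eta k(\eta k+1)$. Also $(k-N)_+^2<(1-\eta)^2k^2<(1-\eta)k^2$, so

$$\eta k(k+1)-\eta(k-N)_+^2>\eta k(\eta k+1).$$

Therefore $f_\eta(k)>g(\eta k)$.
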